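# Heavy-tailed weight functions in quadratic measures of deviation, and a test of independence with no bandwidth

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a necessary and sufficient condition on a square integrable weight function $W$ for the quadratic deviation of a kernel estimate from its mean to be asymptotically normal. We do the same for Rosenblatt's independence statistic. The density need only satisfy a weighted $L^2$ condition, and the bandwidth tends to zero not too fast. For radially decreasing $W$ on $R^d$, the quadratic deviation is asymptotically normal for all such bandwidths exactly when $\int_{|t|\le R}|t|^{2d}W^4(t)\,dt$ varies slowly.

A data-dependent version of the critical weight function gives a test of independence with no bandwidth. In fixed dimensions its null distribution tends to $N(0,1)$ uniformly over all atomless marginals, and it is consistent against every alternative with such marginals. Under regularity conditions, its power tends to one once the signal-to-noise ratio of the best Gaussian bandwidths in a wide range grows faster than $\log n$.

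## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with common distribution $P$. A weight function $W$ and a bandwidth $h=h(n)$ determine

$$f_n(x)=(nh^d)^{-1}\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big),\qquad T_n=nh^d\int (f_n(x)-\mathrm Ef_n(x))^2dx. \tag{1}$$

If the observations are pairs $(X_i,Y_i)\in R^p\times R^q$, put $d=p+q$ and $W(x,y)=W_1(x)W_2(y)$. Let $f_{1n},f_{2n}$ be the marginal estimates. Independence is then tested with

$$\tilde T_n=nh^d\iint(f_n(x,y)-f_{1n}(x)f_{2n}(y))^2dx\,dy. \tag{2}$$

The asymptotic normality of such statistics goes back to Bickel and Rosenblatt [3] and, for compactly supported $W$ in the plane, to Rosenblatt [17]. Ghorai [10] corrected Rosenblatt's proof and admitted weight functions whose tails can be truncated away. Hall [11] later used degenerate $U$-statistics, and de Jong [6] gave general sufficient conditions for quadratic forms.

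We ask which weight functions are actually admissible, and whether heavy tails bring any gain. The statistics (1) and (2) make sense as test statistics for every $W\in L^2$, even when $f_n$ no longer estimates a density. We take the auxiliary factor which [10] and [17] place under the integral sign to be one.

Theorems 1–4 answer the first question. For a tail $|t|^{-\beta}$ in the plane, the conditions of [10] require $\beta>2$, whereas the true condition is $\beta\ge3/2$. For the bivariate test of independence they require $\beta>7/2$ of both factors, whereas the true condition is $\beta\ge3/4$ for one factor.

Theorems 5 and 6 answer the second question. A critical tail spreads the variance evenly over all scales. If scales are measured by the data, this produces a normal limit uniformly over all atomless marginals, including singular ones. Within the family of weight functions considered, and apart from the two extreme scales, some such spreading is also necessary.

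Several ingredients have antecedents.

- The role of the largest eigenvalue of a quadratic form is classical; see [6]. Statistics of interpoint distances are studied in [12].
- The change of limit at a critical tail parallels the theory of long-range dependence [4, 8, 16].
- A quadratic form with the critical planar kernel $|x-y|^{-1}$ was used for polymers by Lacoin [13], and for path detection by Chatterjee and Zeitouni [5].
- Graph expansions of moments, as in Lemmas 1, 2 and 4, are a standard method. For permutation statistics see [2].
- The centering and normalization in (9) are those of unbiased distance correlation [20]; see also [19].

Among tests of independence, those with a fixed weight function and bandwidth, such as [9], have weighted chi-square limits. Normal limits have been obtained from a single small Gaussian bandwidth for square integrable densities [14], from geometric graphs [7], and by sample splitting [18]. Adaptation to unknown smoothness has been obtained by combining many tests [1, 14]. That approach loses only an iterated logarithm, which is less than we lose. Our test consists of one quadratic statistic compared with a normal quantile. For minimax rates see also [15].

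Section 2 states the results and Section 3 proves them.

## 2. Main results

Dimensions are fixed throughout. A sequence is called *asymptotically normal* if it tends in law to $N(0,1)$ under some nonrandom centering and scaling. The following assumptions are used in various combinations.

(A1) $W$ is real and $\int W^2=1$.

(A2) $P$ has a density $f$ with $\int(1+|x|)^{d+6}f^2(x)\,dx<\infty$.

(A3) $h\to0$ and $n^2h^d\to\infty$.

(A4) $W(t)=w(|t|)$, with $w$ nonnegative and nonincreasing.

(A5) $P$ has no atoms, and $r^{3d/4}w(r)\to0$ as $r\to\infty$.

Let $\mu$ be the probability measure with density proportional to $|\hat W|^2$, so that

$$V(t)=\int W(u)W(u+t)\,du=\int e^{i\omega\cdot t}\mu(d\omega).$$

Under (A4), $V$ is radial and nonincreasing, and we also write it as $V(|t|)$. A symmetric kernel $H$ is *centered* by forming $H(x,y)-\mathrm EH(x,X_1)-\mathrm EH(X_1,y)+\mathrm EH(X_1,X_2)$. Let $s$ be the $L^2(P\times P)$ norm of the centered version of $V((x-y)/h)$.

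For $j\in Z^d$ put $Q_j=j+[0,1)^d$ and

$$m_j(h)=\int_{hQ_j}\min(1,|\omega|^2/h^2)\,\mu(d\omega),\qquad \rho(h)=\frac{\max_jm_j(h)}{(\sum_jm_j^2(h))^{1/2}}. \tag{4}$$

The ratio $\rho$ does not involve $P$.

**THEOREM 1.** *Under* (A1)–(A3), *$T_n$ is asymptotically normal if and only if $\rho(h(n))\to0$. In that case*

$$(T_n-\mathrm ET_n)/(\sqrt2\,s)\xrightarrow{\mathscr D}N(0,1). \tag{5}$$

*The condition holds whenever $\hat W\in L^4$, and in particular whenever $W\in L^{4/3}$.*

Thus every integrable $W\in L^2$ is admissible, and so is the sinc kernel. For monotone weight functions the criterion resembles the classical description of the normal domain of attraction.

**THEOREM 2.** *Assume* (A1), (A2) *and* (A4). *Then $T_n$ is asymptotically normal for every bandwidth sequence satisfying* (A3) *if and only if*

$$J(R)=\int_{|t|\le R}|t|^{2d}W^4(t)\,dt \tag{6}$$

*varies slowly, that is, $J(2R)/J(R)\to1$ as $R\to\infty$.*

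*If $w(r)\sim cr^{-\beta}$, this means $\beta\ge3d/4$. If instead $d/2<\beta<3d/4$, then under* (A3) *the left side of* (5) *tends in law to $\sum_j\gamma_j(N_j^2-1)/(2\sum_j\gamma_j^2)^{1/2}$. Here the $N_j$ are independent $N(0,1)$ variables, and the $\gamma_j$ are the eigenvalues on $L^2(P)$ of the centered version of $|x-y|^{d-2\beta}$.*

For tails lighter than the critical one, the density can be dispensed with. Let $B(x,r)$ denote a closed ball, and put

$$\kappa(h)=\frac{\sup_{x,r}V(r/h)\,P(B(x,r))}{(\mathrm EV^2(|X_1-X_2|/h))^{1/2}}. \tag{7}$$

**THEOREM 3.** *Under* (A1) *and* (A3)–(A5), *$T_n$ is asymptotically normal if and only if $\kappa(h(n))\to0$, and then* (5) *holds. If $P$ has density proportional to $|x|^{-\alpha}$ on the unit ball, with $d/2<\alpha<d$, the condition fails for every such weight function and bandwidth sequence.*

**THEOREM 4.** *Let $X_1$ and $Y_1$ be independent with laws $P_1$ and $P_2$, and let $h\to0$ and $nh^{p+q}\to\infty$. Suppose that each pair $(P_i,W_i)$ satisfies one of the following in its own dimension:*

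- (A1) *and* (A2), *in which case $r_i$ denotes its ratio $\rho$;*
- (A1), (A4) *and* (A5), *in which case $r_i$ denotes its ratio $\kappa$.*

*Then $\tilde T_n$ is asymptotically normal if and only if $\min(r_1(h),r_2(h))\to0$.*

By Theorems 3 and 4, no integrable radially decreasing weight function gives a normal limit for all marginal densities. We now let the data choose a heavy tail.

Put $g_h(x)=\exp(-|x|^2/h^2)$. For distinct points $X_1,\dots,X_n\in R^p$, $n\ge4$, the function

$$\hat C(h)=n^{-2}\sum_{i,j}g_h(X_i-X_j)$$

increases strictly from $1/n$ to $1$. For $1<t<\sqrt n$ define $h(t)$ by $\hat C(h(t))=t^{-2}$. Given a nonrandom finite measure $\pi_n\ne0$ on $(1,\sqrt n)$, set

$$a(x)=\int g_{h(t)}(x)\,\pi_n(dt),\qquad a_{ij}=a(X_i-X_j). \tag{8}$$

The function $a$ has a nonnegative integrable spectral density. It is therefore a multiple of the function $V$ of some weight function.

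Let $a_{i\cdot}=\sum_{j\ne i}a_{ij}$, $a_{\cdot\cdot}=\sum_ia_{i\cdot}$, and

$$u_i=\frac{a_{i\cdot}}{n-2}-\frac{a_{\cdot\cdot}}{2(n-1)(n-2)}.$$

Put $\tilde a_{ij}=a_{ij}-u_i-u_j$ for $i\neq j$, and $\tilde a_{ii}=0$. Each row of $\tilde a$ sums to zero. Construct bandwidths $k(t)$, a function $b$ and a matrix $\tilde b$ in the same way from $Y_1,\dots,Y_n\in R^q$. Define

$$Z_n=\frac{n\sum_{i,j}\tilde a_{ij}\tilde b_{ij}}{\sqrt2\,\|\tilde a\|_F\|\tilde b\|_F}, \tag{9}$$

where $\|\cdot\|_F$ is the Frobenius norm and $0/0=0$. This is a standardized, unbiased form of (2); see (17) below. The contribution of the $j$-th scale is measured by

$$e_j=2^{-j}\pi_n([2^j,2^{j+1})),\qquad j\ge0.$$

**THEOREM 5.** *Permute the $Y_i$ uniformly at random. Let $\Delta_n$ be the supremum, over all choices of distinct $X_i\in R^p$ and distinct $Y_i\in R^q$, of the Kolmogorov distance between the resulting law of $Z_n$ and $N(0,1)$.*

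(i) *$\Delta_n\to0$ provided that*

$$\max_je_j=o\Big(\big(\textstyle\sum_je_j^2\big)^{1/2}\Big). \tag{10}$$

*Under independence, $Z_n$ then tends in law to $N(0,1)$ uniformly over all atomless $P_1$ and $P_2$.*

(ii) *If each $\pi_n$ is carried by $[2,\sqrt n/2]$, condition* (10) *is also necessary for $\Delta_n\to0$.*

A single bandwidth corresponds to a point mass $\pi_n$ and violates (10). Lebesgue measure on $(1,\sqrt n)$ satisfies (10) and leaves nothing to be tuned. To see the connection with Theorem 2, suppose $h(t)$ is proportional to $t^{-2/p}$, as suggested by a square integrable density. Then $\int_0^\infty g_{h(t)}(x)\,dt$ is a multiple of $|x|^{-p/2}$, which corresponds to the critical exponent $\beta=3p/4$.

To describe the power, let $P$ now be the joint law, with marginals $P_1,P_2$, and put $\Lambda=P-P_1\times P_2$. Define

$$\theta(h,k)=\iint g_h(x-x')g_k(y-y')\,\Lambda(dx,dy)\Lambda(dx',dy'),$$

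$$C_1(h)=\mathrm Eg_h(X_1-X_2),\qquad C_2(k)=\mathrm Eg_k(Y_1-Y_2),\qquad \sigma(h,k)=(C_1(h)C_2(k))^{1/2}.$$

The unbiased statistic with Gaussian bandwidths $h,k$ has mean $\theta$ and null standard deviation $O(\sigma/n)$. We call $n\theta/\sigma$ its signal-to-noise ratio. In the next assumption $P$ may vary with $n$, but the positive constants $M,D_1,D_2$ may not.

(A6) $P\le M\,P_1\times P_2$, both marginals are carried by the ball of radius $M$ about the origin, and $M^{-1}h^{D_i}\le C_i(h)\le Mh^{D_i}$ for $0<h\le1$.

The exponents $D_i$ need not be integers, and the test does not use them.

**THEOREM 6.** *Let $\pi_n$ be Lebesgue measure on $(1,\sqrt n)$.*

(i) *If $P$ is fixed, has atomless marginals and is not their product, then $Z_n\to\infty$ almost surely.*

(ii) *Under* (A6), *$Z_n\to\infty$ in probability whenever $S_n/\log n\to\infty$, where*

$$S_n=\sup\{n\theta(h,k)/\sigma(h,k):\ n^{-1/D_1}\le h\le1,\ n^{-1/D_2}\le k\le1\}.$$

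Two special cases of (ii), both under (A6), are verified at the end of Section 3.

(a) Let $\Lambda=\delta_n\Lambda_0$ with fixed $\Lambda_0\ne0$. The power tends to one if $|\delta_n|\gg(\log n/n)^{1/2}$.

(b) Let the marginal densities be uniformly bounded, and let the density $u$ of $\Lambda$ lie in a fixed Sobolev ball of order $r>0$, where $4r\ge|p-q|$. The power tends to one if $\|u\|_2\gg(\log n/n)^{2r/(4r+d)}$. In the bivariate case this covers every $r>0$ with the same test.

## 3. Proofs of the theorems

The letters $c$ and $K$ denote positive constants which may change from line to line.

A *diagram* $G$ with $\ell$ edges is a partition of the $2\ell$ ends of $\ell$ labelled directed edges, such that no edge has both ends in one class. The classes are its vertices, and their number is $v$. For a finite measure $\nu$ and a symmetric kernel $\alpha$, let $I(G,\alpha)$ be the integral over $\nu^v$ of the product of $\alpha$ along the edges.

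**LEMMA 1.** *Suppose that*

$$\|\alpha\|_{L^2(\nu\times\nu)}=1,\qquad \sup|\alpha|\le\delta,\qquad \sup_x\|\alpha(x,\cdot)\|_{L^2(\nu)}\le\delta. \tag{11}$$

*If all degrees of $G$ are at least two, then $I(G,|\alpha|)\le\max(1,\delta)^\ell$. If in addition some degree exceeds two, then $I(G,|\alpha|)\le\delta\max(1,\delta)^\ell$.*

PROOF. For a nonnegative function $F$ of several variables, let $[F]$ be the supremum of the $L^2$ norms of its sections. Any subset of the variables may be frozen, including none or all. Thus $[\,|\alpha|\,]\le\max(1,\delta)$.

Consider a product in which every variable occurs in at least two factors. Choose two factors $F_1(x,z,w)$ and $F_2(y,z,w)$. Here $w$ lists their common variables which occur in no other factor, and $z$ lists their other common variables. Replace the two factors by

$$F(x,y,z)=\int F_1F_2\,dw\le\|F_1(x,z,\cdot)\|_2\,\|F_2(y,z,\cdot)\|_2 .$$

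Integrating $F^2$ first in the unfrozen variables of $y$, and then in those of $x$ and $z$, gives $[F]\le[F_1][F_2]$. Every remaining variable still occurs in at least two factors. Repetition therefore ends with a constant and proves the first bound.

For the second bound, begin with two edges at a vertex of degree at least three. Then $z$ is nonempty, so $[F_2]$ can be replaced by $\delta$ in the first step. ∎

**LEMMA 2.** *For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a separable Hilbert space, with $\|\xi_i\|\le4$. Let their covariance operator have eigenvalues $\lambda_j$, largest eigenvalue $\lambda$ and Hilbert–Schmidt norm $s$. Suppose $ns\to\infty$, and put*

$$L_n=(ns)^{-1}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$

*Then each moment of $L_n$ differs by $o(1)$ from that of $\sum_j(\lambda_j/s)(N_j^2-1)$. A sequence $L_n+o_p(1)$ is asymptotically normal if and only if $\lambda/s\to0$, and it then tends to $N(0,2)$.*

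PROOF. Let $\nu$ be $n$ times the law of $\xi_1$, and let $\alpha(x,y)=\langle x,y\rangle/(ns)$ on the ball of radius 4. Since $\mathrm E\langle x,\xi_1\rangle^2\le16\lambda\le16s$, condition (11) holds with $\delta\to0$. Sorting indices by their coincidences gives

$$\mathrm EL_n^\ell=\sum_G\frac{(n)_v}{n^v}I(G,\alpha),\qquad (n)_v=n(n-1)\cdots(n-v+1).$$

Diagrams with a vertex of degree one contribute zero. By Lemma 1, the others contribute $o(1)$ unless all their degrees equal two. Such diagrams are unions of cycles, and a cycle of length $r$ gives the factor $\sum_j(\lambda_j/s)^r$. Their sum is Wick's formula for the stated moment.

If $\lambda/s\to0$, only cycles of length two survive and the limit is $N(0,2)$.

Conversely, all moments are bounded, so every subsequential limit of $L_n$ has mean zero and variance two. If $L_n+o_p(1)$ is asymptotically normal, convergence of types makes each such limit normal. The third moment $8\sum_j(\lambda_j/s)^3+o(1)$ then tends to zero, and hence so does $\lambda/s$. ∎

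Let $A$ be the operator on $L^2(P)$ with kernel $V((x-y)/h)$, and let $A^\circ$ be the operator with the centered kernel. Both are nonnegative definite. Write $\bar\lambda,\bar s$ for the operator and Hilbert–Schmidt norms of $A$, and $\lambda,s$ for those of $A^\circ$. Since $A^\circ$ is the compression of $A$ to functions of mean zero,

$$\lambda\le\bar\lambda,\qquad \|A-A^\circ\|_{HS}\le2\|A1\|\le2(\bar\lambda\langle1,A1\rangle)^{1/2}\le 2\bar\lambda. \tag{12}$$

Let $\xi_i$ be $h^{-d/2}W((\cdot-X_i)/h)$ minus its mean. Its covariance operator has the same nonzero eigenvalues as $A^\circ$, and

$$T_n=sL_n+n^{-1}\sum_i\{1-2A1(X_i)+\langle1,A1\rangle\}.$$

For a centered unit vector $u$ we have $\langle u,A1\rangle^2\le\langle u,Au\rangle\langle1,A1\rangle\le\lambda$. Hence $\mathrm{Var}\,A1(X_1)\le s$, and

$$(T_n-\mathrm ET_n)/s=L_n+o_p(1)\qquad\text{if } ns\to\infty. \tag{13}$$

It remains to estimate $\lambda$ and $s$. Write $m=(m_j(h))_{j\in Z^d}$.

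**LEMMA 3.** *Under* (A1) *and* (A2), *for every $\varepsilon>0$,*

$$c\|m\|_2\le s\le K\|m\|_2,\qquad c\|m\|_\infty\le\lambda\le K_\varepsilon\|m\|_\infty+\varepsilon\|m\|_2,$$

*with constants independent of $h$. Moreover $\|m\|_2^2\ge ch^d$ for small $h$.*

PROOF. Let $\nu$ be the image of $\mu$ under $\omega\mapsto\omega/h$, and let $\psi(\omega)=\min(1,|\omega|)$. Then $m_j=\int_{Q_j}\psi^2d\nu$.

Let $\varphi$ be the characteristic function of $P$. Define $B:L^2(P)\to L^2(\nu)$ by $Bu(\omega)=\int(e^{i\omega\cdot x}-\varphi(\omega))u(x)P(dx)$. Then $A^\circ=B^*B$. So $\lambda$ and $s$ are also the norms of $BB^*$, whose kernel is

$$\Gamma(\omega,\omega')=\varphi(\omega-\omega')-\varphi(\omega)\overline{\varphi(\omega')}.$$

*Upper bounds.* By (A2), $\varphi$ belongs to a Sobolev space of integer order greater than $d/2+2$. Let $b_j$ be a large constant times the supremum, on $B(j,2+2\sqrt d)$, of the moduli of $\varphi$ and its derivatives of order at most two. Sobolev's inequality on these balls gives $\sum b_j^2<\infty$.

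The kernel $\Gamma$ vanishes when either argument is zero. Applying the mean value inequality in each argument of modulus less than one, we get

$$|\Gamma(\omega,\omega')|\le\psi(\omega)\psi(\omega')(b_{j-l}+b_jb_l),\qquad \omega\in Q_j,\ \omega'\in Q_l .$$

Consequently $s$ and $\lambda$ are at most the corresponding norms of the matrix $\sqrt{m_jm_l}\,(b_{j-l}+b_jb_l)$.

The rank one part of this matrix has norm at most $\|b\|_2^2\|m\|_\infty$. The other part has Hilbert–Schmidt norm at most $\|b\|_2\|m\|_2$. This bounds $s$.

In that other part, the entries with $|j-l|\le R$ form a matrix of operator norm at most $\|m\|_\infty\sum_{|j|\le R}b_j$. The remaining entries have Hilbert–Schmidt norm at most $\|m\|_2(\sum_{|j|>R}b_j^2)^{1/2}$. Taking $R$ large bounds $\lambda$.

*Lower bounds.* Choose an integer $N$ such that $|\varphi(\omega)-1|\le1/4$ for $|\omega|\le\sqrt d/N$. Call $Q_j$ distant if $|\varphi|\le1/2$ on it. All but finitely many cubes are distant.

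A distant cube contains a cube $Q$ of side $1/N$ with $\nu(Q)\ge N^{-d}m_j$, and $\mathrm{Re}\,\Gamma\ge1/2$ on $Q\times Q$. Hence $\lambda\ge cm_j$ for each distant cube, and $s^2\ge c\sum_{\rm distant}m_j^2$.

The other cubes lie in a fixed ball. By (A2), $P$ has a finite nonsingular covariance matrix. The centered coordinate functions $u_1,\dots,u_d$ therefore satisfy $\sum_r|Bu_r(\omega)|^2\ge c|\omega|^2$ near zero. For $\omega_0\ne0$, the function $u(x)=e^{-i\omega_0\cdot x}$ has $Bu(\omega_0)=1-|\varphi(\omega_0)|^2>0$. By compactness there are finitely many $u_r$, independent of $h$, with $\sum_r|Bu_r|^2\ge c\psi^2$ on the ball. Integration against $\nu$ shows that the sum of the remaining $m_j$ is at most $K\lambda\le Ks$. Both lower bounds follow.

Finally, fix a bounded annulus away from zero with $\mu$-measure at least $1/2$. It meets $O(h^{-d})$ of the cubes $hQ_j$. The Cauchy–Schwarz inequality gives the last assertion. ∎

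**LEMMA 4.** *Let $\nu$ be $n^{-1/2}$ times counting measure on $\{1,\dots,n\}$. Let $\alpha,\beta$ be symmetric matrices with zero diagonals and zero row sums, both satisfying* (11) *with $\delta\le\delta_0$. If $\tau$ is a uniform random permutation, then*

$$\mathrm E\Big(\sum_{i,j}\alpha_{ij}\beta_{\tau(i)\tau(j)}\Big)^\ell=\sum_GI(G,\alpha)I(G,\beta)+O(n^{-1/2}).$$

*The sum is over diagrams with all degrees at least two, and the implied constant depends only on $\ell$ and $\delta_0$.*

PROOF. Define $I^*$ like $I$, but require distinct vertices to take distinct values. The moment equals

$$\sum_G\frac{n^v}{(n)_v}I^*(G,\alpha)I^*(G,\beta),$$

summed over all diagrams. In the identifications below, any term containing a loop vanishes, because the diagonals are zero.

Suppose all degrees of $G$ are at least two. By Lemma 1, $I^*(G,\alpha)$ is bounded. The difference $I-I^*$ is a sum of terms $n^{-(v-v')/2}I^*(G',\alpha)$, where $G'$ is obtained by identifying vertices and has $v'<v$ vertices. Hence $I^*=I+O(n^{-1/2})$.

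Suppose instead that $G$ has a vertex of degree one. Summing over its value and using the zero row sums gives

$$I^*(G,\alpha)=-n^{-1/2}\sum_{G'}I^*(G',\alpha),$$

where $G'$ identifies that vertex with another. By induction on $v$, all the $I^*$ are bounded. Those with a vertex of degree one are therefore $O(n^{-1/2})$. ∎

### 3.1. *Proof of Theorem* 1

Lemma 3 and (A3) give $ns\to\infty$. Lemma 3 also shows that $\lambda/s\to0$ if and only if $\rho\to0$. Now apply (13) and Lemma 2.

If $\hat W\in L^4$, then $m_j\le Kh^{d/2}(\int_{hQ_j}|\hat W|^4)^{1/2}=o(h^{d/2})$ uniformly in $j$, so $\rho\to0$. The case $W\in L^{4/3}$ follows from the Hausdorff–Young inequality. ∎

### 3.2. *Proof of Theorem* 2

Any positive sequence tending to zero satisfies (A3) once its terms are repeated often enough. By Theorem 1 we must therefore decide when $\rho(h)\to0$ as $h\to0$.

Since $\rho$ does not depend on $P$, we may use Lemma 3 with $P$ uniform on a ball of diameter one. Write $\lambda(R)$ and $s(R)$ for the norms at $h=1/R$, and put $L(R)=\int_{|t|\le R}V^2$.

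*Step 1. If $L$ varies slowly, then $\rho\to0$.* Bounding the operator norm by the largest row integral gives, for $0<\varepsilon<1$,

$$\bar\lambda\le KR^{-d}\int_{|t|\le R}V\le KR^{-d/2}\{\varepsilon^{d/2}L(R)^{1/2}+(L(R)-L(\varepsilon R))^{1/2}\}.$$

Also $\bar s^2\ge cR^{-d}L(R/2)$. Thus $\bar\lambda=o(\bar s)$, and (12) gives $\lambda=o(s)$.

*Step 2. If $\rho\to0$, then $L$ varies slowly.* Put $F(R)=\|(V-V(R))_+\|_{L^2(R^d)}$. Centering removes constants, so $s(R)\le KR^{-d/2}F(R)$. The cubes in (4) are nested when $h$ is halved, which gives $\|m(h/2)\|_2\le4\|m(h)\|_2$. Hence $s(8R)\le Ks(R)$.

Inside the support of $P$, take two balls of diameter $1/8$ at distance at least $1/4$ from each other. Testing $A^\circ$ on the difference of their indicators gives $\lambda(8R)\ge c(V(R)-V(2R))$. Since $\lambda=o(s)$,

$$V(R)-V(2R)=o(R^{-d/2}F(R)). \tag{14}$$

Now $0\le F(2R)-F(R)\le KR^{d/2}(V(R)-V(2R))$, so $F(2R)/F(R)\to1$. Sum (14) over $R,2R,4R,\dots$ and use $V(\infty)=0$. The result is

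$$R^dV^2(R)=o(F^2(R))=o(L(R)).$$

Hence $L(2R)-L(R)=o(L(R))$.

*Step 3. $L$ varies slowly if and only if $J$ does.* For $j\in Z$ put $x_j=2^{3jd}w^4(2^j)$ and $y_j=2^{jd}V^2(2^j)$. Let $x_j^*$ and $y_j^*$ be their sums over indices at most $j$. These sums are finite, because $w(r)\le Kr^{-d/2}$ and $V\le1$. By monotonicity, $J$ varies slowly exactly when $x_j=o(x_j^*)$, and $L$ does so exactly when $y_j=o(y_j^*)$.

In the convolution $V=W*W$, restrict the integral to a ball about the midpoint for a lower bound, and use symmetry about the midpoint for an upper bound. This gives

$$cr^dw^2(r)\le V(r)\le2w(r/2)\int_{|u|\le r}W+2\int_{|u|>r}W^2 .$$

Splitting the integrals into dyadic shells, we obtain $y_j^{1/2}\le K\sum_i2^{-|i-j|d/4}x_i^{1/2}$. By the Cauchy–Schwarz inequality,

$$cx_j\le y_j\le K\sum_i2^{-|i-j|d/4}x_i. \tag{15}$$

Suppose $x_j=o(x_j^*)$. Then $x^*_{j+1}/x^*_j\to1$, so the right side of (15) is $o(x_j^*)$. It is therefore $o(y_j^*)$.

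Suppose $y_j=o(y_j^*)$. Then $x_j=o(y_j^*)$ and $y_{j+1}^*/y_j^*\to1$. Summing (15) gives

$$y_j^*\le Kx_j^*+K\sum_{i>j}2^{-(i-j)d/4}x_i=Kx_j^*+o(y_j^*).$$

Hence $x_j=o(x_j^*)$. The criterion is proved.

*Step 4. Power tails.* If $w(r)\sim cr^{-\beta}$, direct integration shows that $J$ varies slowly exactly when $\beta\ge3d/4$.

Let $d/2<\beta<3d/4$, and return to the given $P$. We have $w(r)\le Kr^{-\beta}$ for all $r$. Rescaling the convolution and applying dominated convergence gives $V(r)\sim c'r^{d-2\beta}$ with $c'>0$, and also $V(r)\le Kr^{d-2\beta}$.

The density of $X_1-X_2$ is bounded, and $2(2\beta-d)<d$. So $h^{d-2\beta}V((x-y)/h)$ tends to $c'|x-y|^{d-2\beta}$ in $L^2(P\times P)$. The limit kernel is strictly positive definite, so its centered version is nonzero. Consequently every sum $\sum_j(\lambda_j/s)^r$, $r\ge2$, converges to its counterpart for the $\gamma_j$.

The stated limit law has a moment generating function near zero. Lemma 2 and (13) complete the proof. ∎

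### 3.3. *Proof of Theorem* 3

Fix $r_0>0$ with $V(r_0)>0$. Cover a bounded set of probability at least $1/2$ by $O(h^{-d})$ disjoint cubes of diameter $r_0h$. The Cauchy–Schwarz inequality gives $\bar s^2\ge ch^d$.

By (A5) and (15), $V(r)=o(r^{-d/2})$. For each fixed $r>0$,

$$\langle1,A1\rangle\le V(r/h)+\bar s\,\Pr(|X_1-X_2|\le r)^{1/2}.$$

As $P$ has no atoms, it follows that $\langle1,A1\rangle=o(\bar s)$. By (12), $s\sim\bar s$ and $\lambda=\bar\lambda+o(\bar s)$. In particular $ns\to\infty$.

Let $\eta$ be the numerator in (7). By Lemma 2 and (13), it suffices to prove

$$c\eta\le\bar\lambda\le(6\eta\bar s^2)^{1/3}.$$

Every ball $B(x,r)$ contains a set of diameter at most $r$ and probability at least $cP(B(x,r))$. Testing $A$ on its indicator gives the lower bound.

For the upper bound put $V_{ij}=V(|X_i-X_j|/h)$. The definition of $\eta$ gives $\Pr(V_{13}\ge z\mid X_1)\le\eta/z$. Hence $\mathrm E(V_{13}^21_{\{V_{13}\le z\}}\mid X_1)\le2\eta z$. Distinguish the largest of the three factors below, and use $2V_{13}V_{23}\le V_{13}^2+V_{23}^2$. Then

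$$\bar\lambda^3\le\mathrm{tr}A^3=\mathrm EV_{12}V_{13}V_{23}\le3\,\mathrm EV_{12}V_{13}^21_{\{V_{13}\le V_{12}\}}\le6\eta\bar s^2 .$$

For the example in the theorem, separating $|X_1|\le2r$ from $|X_1|>2r$ gives $\Pr(|X_1-X_2|\le r)\le Kr^{2(d-\alpha)}$. Since $V^2(r)\le K\min(1,r^{-d})$ and $2(d-\alpha)<d$, we have $\bar s\le Kh^{d-\alpha}$. The ball $B(0,r_0h)$ gives $\eta\ge ch^{d-\alpha}$. Thus $\kappa$ is bounded away from zero. ∎

### 3.4. *Proof of Theorem* 4

Define the centered vectors $\xi_i$ from $X_i$ as before, and $\zeta_i$ likewise from $Y_i$. Let $\lambda^{(1)},s_1$ and $\lambda^{(2)},s_2$ be the norms of their covariance operators. Then

$$\tilde T_n=n\Big\|n^{-1}\sum_i\xi_i\otimes\zeta_i-\bar\xi\otimes\bar\zeta\Big\|^2.$$

Each of the three averages is $O_p(n^{-1/2})$. Therefore

$$\tilde T_n=\mathrm E\|\xi_1\otimes\zeta_1\|^2+n^{-1}\sum_{i\ne j}\langle\xi_i\otimes\zeta_i,\xi_j\otimes\zeta_j\rangle+O_p(n^{-1/2}).$$

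By independence, the covariance operator of $\xi_1\otimes\zeta_1$ has norms $\lambda^{(1)}\lambda^{(2)}$ and $s_1s_2$. Lemma 3 and Section 3.3 give $ns_1^2s_2^2\ge cnh^{p+q}\to\infty$, so the remainder is $o_p(s_1s_2)$.

By Lemma 2, normality is equivalent to $(\lambda^{(1)}/s_1)(\lambda^{(2)}/s_2)\to0$. Both factors are at most one. Along any subsequence, the $i$-th factor tends to zero exactly when $r_i$ does. ∎

### 3.5. *Proof of Theorem* 5

In the estimates which follow, constants depend only on $p$ and $q$. Fourier transformation shows that $h^{-p}\iint g_h(x-y)Q(dx)Q(dy)$ is nonincreasing in $h$, for every probability measure $Q$ on $R^p$. In particular,

$$\hat C(rh)\ge r^p\hat C(h)\quad(0<r\le1),\qquad h\hat C'(h)\le p\hat C(h).$$

Take $Q$ to be the empirical measure of the $X_i$. Let $G_t$ be the operator on $L^2(Q)$ with kernel $g_{h(t)}(x-y)$. By construction $\langle1,G_t1\rangle=t^{-2}$. The Cauchy–Schwarz inequality for a positive definite kernel gives $0\le G_t1\le t^{-1}$, and hence $\|G_t1\|\le t^{-3/2}$.

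The product $g_hg_{h'}$ lies between $g_{\min(h,h')/\sqrt2}$ and $g_{\min(h,h')}$. Therefore

$$2^{-p/2}\max(t,t')^{-2}\le\mathrm{tr}\,G_tG_{t'}\le\max(t,t')^{-2}.$$

The trace of a product of three of these operators does not depend on their order. Bounding one kernel by one gives

$$\mathrm{tr}\,G_{t_1}G_{t_2}G_{t_3}\le\langle G_{t_2}1,G_{t_3}1\rangle\le t_2^{-1}t_3^{-2}.$$

In this subsection let $A=\int G_t\,\pi_n(dt)$, which is the matrix $(a_{ij}/n)$. Put $\varepsilon=(\|e\|_\infty/\|e\|_2)^{1/3}$. Summing the preceding estimates over dyadic intervals gives

$$c\|e\|_2\le\|A\|_{HS}\le K\|e\|_2,\qquad \|A1\|\le K\|e\|_\infty,\qquad a(0)\le2\sqrt n\,\|e\|_\infty,$$

$$\mathrm{tr}A^3\le6\sum_{i\le j\le l}2^{i-l}e_ie_je_l\le K\|e\|_\infty\|e\|_2^2 .$$

Thus $\|A\|\le K\varepsilon\|e\|_2$, whatever the positions of the points.

Next consider the centering. We have $|u_i|\le K(A1(X_i)+\langle1,A1\rangle)\le Ka(0)$, and so $\sum_iu_i^2\le Kn\|e\|_\infty^2$. Nonnegative definiteness gives

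$$(A1(X_i))^2\le n^{-1}\sum_ja_{ij}^2\le\|A\|\,a(0).$$

It follows that

$$\begin{aligned}
&\|\tilde a-(a_{ij})\|_F\le Kn\varepsilon^3\|e\|_2, &&\|\tilde a\|_{op}\le Kn\varepsilon\|e\|_2,\\
&\max_{i,j}|\tilde a_{ij}|\le K\sqrt n\,\varepsilon^3\|e\|_2, &&\max_i\sum_j\tilde a_{ij}^2\le Kn^{3/2}\varepsilon^4\|e\|_2^2 .
\end{aligned} \tag{16}$$

The same bounds hold for $\tilde b$.

Put $\alpha=\sqrt n\,\tilde a/\|\tilde a\|_F$ and $\beta=\sqrt n\,\tilde b/\|\tilde b\|_F$. Permuting the $Y_i$ does not change the function $b$. The permuted statistic is therefore $2^{-1/2}\sum\alpha_{ij}\beta_{\tau(i)\tau(j)}$.

(i) Here $\varepsilon\to0$, so $\|\tilde a\|_F\ge cn\|e\|_2$ for large $n$. By (16), $\alpha$ satisfies (11) for the measure of Lemma 4, with $\delta\le K\varepsilon$. Its operator norm on $L^2(\nu)$ is $\|\tilde a\|_{op}/\|\tilde a\|_F\le K\varepsilon$. The same holds for $\beta$.

In Lemma 4, diagrams with a degree above two contribute $o(1)$ by Lemma 1. A cycle of length $r\ge3$ has integral at most $(K\varepsilon)^{r-2}$ in absolute value. Only unions of cycles of length two remain. For even $\ell$ there are $(\ell-1)!!\,2^{\ell/2}$ of these, each contributing one, and for odd $\ell$ there are none.

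The moments of $Z_n$ thus tend to those of $N(0,1)$ along every sequence of configurations. This proves $\Delta_n\to0$.

Under independence with atomless marginals, the points are almost surely distinct, and a random permutation of the $Y_i$ preserves the law of the sample. The second assertion follows.

(ii) Suppose $\|e\|_\infty\ge c_0\|e\|_2$ along a subsequence. Constants may now depend on $c_0$. Choose $j$ with $e_j=\|e\|_\infty$, and put $t_0=2^j$ and $N=\lfloor n/(8t_0)\rfloor$. Then $2\le t_0\le\sqrt n/2$, so $N\ge n/(16t_0)$ for large $n$.

On a line, take $n-2N$ fixed distinct points. Add two clusters of $N$ distinct points, each of diameter $r$, at the positions $\pm1/r$. As $r\to0$ with $n$ fixed, $\hat C$ converges pointwise to a continuous strictly increasing function. The limit of that function at zero is at most $1/(32t_0^2)+1/n$, and its limit at infinity is at least $(7/8)^2$.

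For $t_0\le t\le\min(2t_0,\sqrt n/2)$, the value $t^{-2}$ lies strictly between these two numbers. The corresponding bandwidths $h(t)$ therefore stay in a compact subset of $(0,\infty)$ as $r\to0$.

Let $z_i$ equal $1$ on one cluster, $-1$ on the other, and $0$ elsewhere. For small $r$, the form $\sum z_iz_lg_{h(t)}(X_i-X_l)$ is at least $N^2$ for these $t$. It is nonnegative for all other $t$. Hence

$$\sum_{i,l}z_iz_la_{il}\ge N^2t_0e_j\ge|z|^2\,ne_j/32 .$$

Since $\sum z_i=0$, replacing $a_{il}$ by $\tilde a_{il}$ changes this form by $\sum_i(2u_i-a(0))z_i^2=O(\sqrt n\,e_j|z|^2)$. Thus $\|\tilde a\|_{op}\ge cn\|e\|_2$, while $\|\tilde a\|_F\le Kn\|e\|_2$.

By (16), condition (11) holds with bounded $\delta$. Moreover, a cycle of length four has $I(G,\alpha)\ge(\|\tilde a\|_{op}/\|\tilde a\|_F)^4\ge c$.

Use the same configuration for the $Y_i$. Every term in Lemma 4 is then a square, so $\liminf\mathrm EZ_n^4>3$ along the subsequence. All higher moments are bounded. Hence the laws do not tend to $N(0,1)$. ∎

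### 3.6. *Proof of Theorem* 6

For any two kernels $a,b$, put $U(a,b)=\sum\tilde a_{ij}\tilde b_{ij}/(n(n-3))$. Expansion gives the familiar identity [19, 20]

$$U(a,b)=\frac{\sum a_{ij}b_{ij}}{(n)_2}-2\frac{\sum a_{ij}b_{il}}{(n)_3}+\frac{\sum a_{ij}b_{lr}}{(n)_4}, \tag{17}$$

where each sum is over distinct indices. Write $U_{h,k}=U(g_h,g_k)$. Its mean is

$$\theta(h,k)=c\,h^pk^q\iint|\hat\Lambda(\omega,\omega')|^2e^{-(h^2|\omega|^2+k^2|\omega'|^2)/4}d\omega\,d\omega'. \tag{18}$$

Let $U$ denote (17) for the kernels in (9). For Lebesgue measure, $\|e\|_2^2\le K\log n$. Section 3.5 therefore gives

$$Z_n\ge cnU/\log n\qquad\text{whenever } U>0. \tag{19}$$

*Proof of* (i). By bilinearity, $U$ is the integral of $U_{h(t),k(t')}$ over $(1,\sqrt n)^2$. Discard the two nonnegative terms of (17), and apply $\|G_t1\|\le t^{-3/2}$ to both marginals. This gives

$$U_{h(t),k(t')}\ge-K(tt')^{-3/2},$$

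and the right side is integrable on $(1,\infty)^2$.

The kernels $g_h$ are uniformly Lipschitz in $\log h$. By the strong law for $U$-statistics, $\hat C\to C_1$ and $U_{h,k}\to\theta(h,k)$ locally uniformly, almost surely. Since $C_1$ increases strictly from $0$ to $1$, each $h(t)$ has a finite positive limit. The same holds for $k(t')$.

By (18), $\theta$ is everywhere positive. Fatou's lemma gives $\liminf U>0$ almost surely, and (19) applies.

*Proof of* (ii). Constants may now depend on $M,D_1,D_2$. Note that (A6) excludes atoms in the marginals.

*Step 1. A variance bound.* Let $a_0,b_0$ be nonrandom bounded continuous positive definite kernels. Put $\theta_0=\mathrm EU(a_0,b_0)$ and $\sigma_0^2=\mathrm Ea_0^2(X_1-X_2)\,\mathrm Eb_0^2(Y_1-Y_2)$. We claim that

$$\mathrm{Var}\,U(a_0,b_0)\le K(\sigma_0\theta_0/n+\sigma_0^2/n^2). \tag{20}$$

Indeed, (17) is a $U$-statistic of order four. By (A6), its kernel has second moment at most $K\sigma_0^2$.

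Represent $a_0,b_0$ as inner products of Hilbert space valued maps, and let $\xi(X),\zeta(Y)$ be these maps after centering. With $H=\mathrm E\,\xi\otimes\zeta$ we have $\theta_0=\|H\|^2$. The first Hoeffding projection is $\frac12(\langle H,\xi\otimes\zeta\rangle-\theta_0)$. Under $P_1\times P_2$, the covariance operator of $\xi\otimes\zeta$ has norm at most $\sigma_0$. So under $P$ this projection has variance at most $M\sigma_0\theta_0$. Hoeffding's variance formula gives (20).

Apply (20) to $g_h,g_k$, for which $\sigma_0\le\sigma=\sigma(h,k)$. With $\theta=\theta(h,k)$ we obtain

$$(\mathrm EU_{h,k}^2)^{1/2}\le K(\theta+\sigma/n),\qquad \mathrm E\max(-U_{h,k},0)\le K\sigma/n. \tag{21}$$

For the second inequality, bound the negative part by $|U_{h,k}-\theta|$ if $\theta\le\sigma/n$, and by $(U_{h,k}-\theta)^2/(4\theta)$ otherwise.

*Step 2. The random weights.* Let a dot denote the operation $h\,d/dh$. A change of variable in (8) gives

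$$a=\int_0^\infty g_h\,\hat w_1(h)\frac{dh}h,\qquad \hat w_1=\frac{\dot{\hat C}}{2\hat C^{3/2}}.$$

Define $\bar w_1$ in the same way from $\bar C=\mathrm E\hat C=n^{-1}+(1-n^{-1})C_1$. Define $\hat w_2,\bar w_2$ likewise from the $Y_i$, and put $I_i=[n^{-1/D_i}/2,\,1]$.

For $L\ge1$ and $x\ge0$ we have $e^{-x}-e^{-L^2x}\le L^2xe^{-x}$. Hence $\dot C_1(h)\ge2L^{-2}(C_1(h)-C_1(h/L))$, which is at least $ch^{D_1}$ for $h\le1$ and large fixed $L$. Also $\dot C_1\le pC_1$. Consequently

$$cC_1^{-1/2}\le\bar w_1\le KC_1^{-1/2}\qquad\text{on } I_1. \tag{22}$$

As in Section 3.5, $\mathrm Eg_h(x-X_1)\le C_1(h)^{1/2}$ for every $x$. Therefore, on $I_1$,

$$\mathrm{Var}\,\hat C\le K(C_1^{3/2}/n+C_1/n^2)\le Kn^{-1/2}C_1^2 .$$

The same bound holds for $\dot{\hat C}$, because $0\le\dot g_h\le Kg_{2h}$.

Apply Chebyshev's inequality at the $O(\log n)$ powers of two in $I_1$. Together with monotonicity and $\hat C\ge1/n$, it shows that $\hat C\ge c\bar C$ for all $h>0$, with probability tending to one. Let $\Omega_n$ be the event that this holds for both marginals.

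The bounded support gives $\dot{\hat C}\le K\min(1,h^{-2})\hat C$. Thus on $\Omega_n$,

$$\hat w_1C_1^{1/2}\le K\min\{1,(nh^{D_1})^{1/2},h^{-2}\}\qquad(h>0), \tag{23}$$

$$|\hat w_1-\bar w_1|\le KC_1^{-1/2}\epsilon_1(h)\qquad(h\in I_1). \tag{24}$$

Here $\epsilon_1=(|\hat C-\bar C|+|\dot{\hat C}-\dot{\bar C}|)/C_1$, so that $\mathrm E\epsilon_1^2(h)\le Kn^{-1/2}$ on $I_1$. The analogues of (22)–(24) hold for the second marginal.

*Step 3. Conclusion.* All integrals below are with respect to $dh\,dk/(hk)$. Put $I=I_1\times I_2$ and $\Theta=\int_I\bar w_1\bar w_2\,\theta$.

By (18), $\theta\ge2^{-p-q}\theta(h,k)$ on $[h/2,h]\times[k/2,k]$. With (22) this gives $\Theta\ge cS_n/n$, so $n\Theta/\log n\to\infty$. Now write

$$U=\int_I\bar w_1\bar w_2U_{h,k}+\int_I(\hat w_1\hat w_2-\bar w_1\bar w_2)U_{h,k}+\int_{I^c}\hat w_1\hat w_2U_{h,k}.$$

The first term is $U(a_0,b_0)$, where $a_0=\int_{I_1}g_h\bar w_1\,dh/h$ and $b_0$ is defined similarly. By (22),

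$$\mathrm Ea_0^2(X_1-X_2)\le K\int_{I_1}\int_{I_1}\Big(\frac{\min(h,h')}{\max(h,h')}\Big)^{D_1/2}\frac{dh\,dh'}{hh'}\le K\log n .$$

Thus $\sigma_0\le K\log n$, and (20) shows that the first term is $\Theta(1+o_p(1))$.

By (21)–(24) and the Cauchy–Schwarz inequality, the absolute value of the second term has expectation over $\Omega_n$ at most

$$Kn^{-1/4}\int_I(\theta/\sigma+1/n)\le Kn^{-1/4}(\Theta+n^{-1}\log^2n)=o(\Theta).$$

For the third term, integrate the right side of (23) against $dh/h$. The integral is $O(\log n)$ over $(0,\infty)$, and $O(1)$ outside $I_1$. By (21), the negative part of the third term has expectation over $\Omega_n$ at most $K\log n/n=o(\Theta)$.

Hence $U\ge\Theta/2$ with probability tending to one, and (19) completes the proof. ∎

For special case (a), take $h=k=1$, which gives $S_n\ge cn\delta_n^2$.

In case (b), $D_1=p$ and $D_2=q$, and (18) gives $\theta(h,h)\ge ch^d(\|u\|_2^2-Kh^{2r})$. Take $h=(\log n/n)^{2/(4r+d)}$, which lies in the range defining $S_n$ because $4r\ge|p-q|$. Then $S_n/\log n\ge c(\|u\|_2^2/h^{2r}-K)\to\infty$.

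## 4. Concluding remarks

Under an alternative $(1+n^{-1/2}u)P$, the mean of $L_n$ in (13) is $(1-n^{-1})\langle u,Au\rangle/s$. The ratio $\lambda/s$ therefore controls both the failure of normality and the largest shift of the mean under root-$n$ alternatives. This explains why it pays to take the weight function near the boundary of the admissible class.

In terms of signal-to-noise ratios, no nonrandom quadratic statistic avoids the factor $\log n$ of Theorem 6. Take uniform marginals on $[0,1]$ and the densities $1+\delta\phi_{jl}$, where $\phi_{jl}(x,y)=2\cos(2\pi jx)\cos(2\pi ly)$, $1\le j,l\le\sqrt n$ and $|\delta|\le1/2$. The bandwidths $1/j$ and $1/l$ give $S_n\ge cn\delta^2/\sqrt{jl}$.

Now consider a $U$-statistic of order two with a square integrable kernel $H$ which is degenerate under the null. Its mean is $\delta^2\langle\phi_{jl},H\phi_{jl}\rangle$, and its null standard deviation is asymptotic to $\sqrt2\|H\|_2/n$. Bessel's inequality gives $\sum_{j,l}\langle\phi_{jl},H\phi_{jl}\rangle^2\le\|H\|_2^2$. So for some pair $(j,l)$,

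$$|\langle\phi_{jl},H\phi_{jl}\rangle|\le\frac{2\|H\|_2}{\sqrt{jl}\,\log n},$$

and the ratio of mean to null standard deviation is $O(S_n/\log n)$.

Theorem 5 is uniform in the marginals, but its constants depend on the dimensions. For Lebesgue $\pi_n$, the error bounds in its proof decrease only as a power of $\log n$. We make no claim about the accuracy of the normal quantile in small samples.
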